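\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\class}[1]{\ensuremath{\mathbb{#1}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\sema}[1]{\llbracket #1\rrbracket}
\newcommand{\entry}[1]{\langle #1\rangle}
\newcommand{\off}{\mathrm{off}}
\newcommand{\dba}{\textsc{dba}}
\newcommand{\dca}{\textsc{dca}}
\newcommand{\dpa}{\textsc{dpa}}
\newcommand{\dma}{\textsc{dma}}
\newcommand{\dta}{\textsc{dta}}

\title{Every Regular $\omega$-Language is Isometric to One\\ with an Informative Right Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regular $\omega$-language is \emph{informative} if it can be accepted on the automaton of its right congruence. Many simple languages are not. Angluin and Fisman showed that, nevertheless, every class of the Wagner hierarchy contains an informative language, and even one that is respective of its right congruence. How closely can an informative language resemble an arbitrary regular $\omega$-language?

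We show that it can be an exact copy. Every regular $\omega$-language is mapped onto an informative language of the same acceptance type by an invertible Mealy machine, and thus by an isometry of the space of $\omega$-words. For a parity automaton with $n$ states and $k$ letters, $2n+2n/(k-1)$ congruence classes suffice, and $2n-2$ may be necessary. With a finite-state homeomorphism in place of an isometry, the copy can also be made non-counting, at polynomial cost. Finally, the weak languages are the only ones all of whose homeomorphic copies are informative.
\end{abstract}

\section{Introduction}

Algorithms that minimize or learn automata on finite words rely on the Myhill--Nerode theorem, which identifies the states of a minimal automaton with the classes of the right congruence of its language. For infinite words this identification breaks down. Membership in $L=(a+b)^*a^\omega$, for example, is unaffected by any finite prefix. The right congruence of $L$ therefore has a single class, although no parity or Muller automaton with a single state accepts $L$.

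Angluin and Fisman~\cite{AF18} studied the languages for which the identification survives. They defined the classes \class{IB}, \class{IC}, \class{IP}, \class{IM} and \class{IT} of languages that can be accepted on the automaton of their right congruence with a B\"uchi, co-B\"uchi, parity, Muller or transition-table condition. They also defined subclasses \class{RB}, \class{RC}, \class{RP}, \class{RM} and \class{RT}, whose members are in addition \emph{respective} of their right congruence. Their central expressiveness result is that every class of the Wagner hierarchy contains a language in \class{IP}, and indeed in \class{RP}~\cite[Propositions 11 and 16]{AF18}. The proof exhibits one witness for each class.

The position of a language in the Wagner hierarchy is a coarse invariant. For instance, the languages ``$b^j$ occurs only finitely often'', for $j\geq1$, all have the same position. Yet the first is countable and the others are not, and no two have the same Hausdorff dimension. It is thus conceivable that being informative restricts a language in some finer topological or metric way.

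We show that there is no such restriction. For \emph{every} regular $\omega$-language $L$ there is an isometry $h$, computed by an invertible Mealy machine over the same alphabet, such that $h^{-1}(L)$ is informative (Theorem~\ref{thm:iso}). In the example above, let the $i$-th letter of $h(w)$ be $a$ iff the first $i$ letters of $w$ contain an even number of $b$'s. Then $h^{-1}(L)$ consists of the words in which the number of $b$'s is finite and even, and this language is in \class{IC}. Our construction preserves each of the five acceptance types. For a B\"uchi, co-B\"uchi or parity automaton with $n$ states and $k$ letters it yields at most $2kn/(k-1)$ congruence classes. We prove a lower bound of $2n-2$ for every $k$, so the order of growth is optimal, and so is the constant as $k$ grows.

An isometry cannot always make a language respective of its right congruence. We show that a finite-state homeomorphism can, and that it can achieve the stronger property of being non-counting. Every regular $\omega$-language has a homeomorphic copy of polynomial size that is both informative and definable in LTL (Theorem~\ref{thm:homeo}). Since homeomorphisms preserve the position in the Wagner hierarchy, the two propositions of~\cite{AF18} follow by applying this theorem to any language in the desired position.

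These results concern \emph{some} copy of a language. We also determine when \emph{all} homeomorphic copies are informative: this happens exactly for the weak languages (Theorem~\ref{thm:weak}). Hence Staiger's theorem that weak languages are informative~\cite{Staiger83} is the most that can be deduced from the homeomorphism type of a regular $\omega$-language.

Section~\ref{sec:prelim} fixes notation, reviews earlier work, and gives the criterion by which we recognize informative languages. Section~\ref{sec:iso} treats isometric copies, Section~\ref{sec:homeo} treats respective and non-counting copies, and Section~\ref{sec:weak} characterizes the weak languages. Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Alphabets are finite and ordered, and have at least two letters, the first two being $a$ and $b$. The $i$-th letter of a word $w$ is $w[i]$, counting from $1$. We write $[i..j]$ for $\{i,\ldots,j\}$.

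\paragraph*{Automata and acceptors}
All automata are deterministic and complete. We write $q\cdot u$ for the state reached from $q$ on the word $u$, and identify a transition with a pair $(q,x)$ of a state and a letter. A parity acceptor (\dpa) gives each state $q$ a color $\kappa(q)\in\mathbb N$, and accepts if the least color seen infinitely often is odd. B\"uchi and co-B\"uchi acceptors (\dba, \dca) are the \dpa s with colors in $\{1,2\}$ and in $\{0,1\}$, respectively. A Muller acceptor (\dma) lists the permitted sets of states seen infinitely often, and a transition-table acceptor (\dta) lists the permitted sets of transitions. The language of $\A$ is $\sema{\A}$, and the language accepted from state $q$ is $\sema{\A_q}$. States $p$ and $q$ are \emph{equivalent}, written $p\equiv q$, if $\sema{\A_p}=\sema{\A_q}$. In that case $p\cdot u\equiv q\cdot u$ for all $u$.

A \emph{component} is a class of mutually reachable states. A transition is \emph{internal} if it stays in its component, and is an \emph{exit} otherwise. A \emph{loop} is a nonempty closed walk, and a \emph{cycle} is a loop that repeats no state. A loop is accepting or rejecting according to the verdict on a run that repeats it forever. A component is \emph{mixed} if it has loops of both kinds. The transitions that a run takes infinitely often are those of some loop, so all runs that remain in a given non-mixed component have the same verdict.

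In a \dpa, the \emph{color of a walk} is the least color of its states, endpoints included. Every loop contains a cycle of the same color. Thus a mixed component of a \dpa\ has an accepting cycle and a rejecting cycle.

\paragraph*{Right congruence and the rightcon automaton}
For $L\subseteq\Sigma^\omega$, let $u\sim_L v$ if $uw\in L\iff vw\in L$ for all $w\in\Sigma^\omega$. The \emph{rightcon automaton} $\R_L$ has the classes $[u]$ as states, initial state $[\epsilon]$, and transitions $[u]\cdot x=[ux]$. The language $L$ is in \class{IB}, \class{IC}, \class{IP}, \class{IM} or \class{IT} if it is accepted by $\R_L$ with a condition of the corresponding type. We have $\class{IB}\cup\class{IC}\subseteq\class{IP}\subseteq\class{IM}\subseteq\class{IT}$.

The language $L$ is \emph{non-counting} if there is an $n_0$ such that $xu^n\sim_L xu^{n+1}$ for all words $x,u$ and all $n>n_0$. It is \emph{respective} of its right congruence if this is required only when $xu^\omega\in L$. The class \class{RX} consists of the respective languages in \class{IX}.

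A state $s$ is \emph{periodic} for $u$ if $s\cdot u^j=s$ for some $j\geq1$. An automaton is \emph{counter-free} if this always implies $s\cdot u=s$. The language of a counter-free acceptor is non-counting, since $s\cdot u^n$ is periodic once $n$ reaches the number of states. The language of a counter-free \dpa\ is moreover definable in first-order logic, and hence in LTL (see~\cite{DG08,Selivanov08}).

\paragraph*{Isometries and homeomorphisms}
The distance between distinct words of $\Sigma^\omega$ is $|\Sigma|^{-\ell}$, where $\ell$ is the length of their longest common prefix. An isometry of $\Sigma^\omega$ applies to each letter a permutation of $\Sigma$ that depends on the preceding letters. It is \emph{finite-state} if this permutation depends only on the state that some finite automaton reaches on those letters. Such an automaton, with a permutation $\theta_s$ at each state $s$, is an \emph{invertible Mealy machine}.

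More generally, a homeomorphism $h:\Gamma^\omega\to\Sigma^\omega$ is \emph{finite-state} if both $h$ and $h^{-1}$ are computed by deterministic finite transducers that emit a finite, possibly empty, word for each letter read. These are the rational homeomorphisms of~\cite{GNS00}. They are closed under composition and preserve regularity. We call $h^{-1}(L)$ an \emph{isometric copy} of $L$ if $h$ is a finite-state isometry, and a \emph{homeomorphic copy} if $h$ is a finite-state homeomorphism.

Two regular $\omega$-languages have the same position in the Wagner hierarchy iff each is a continuous preimage of the other~\cite{Wagner79}. A language is \emph{weak} if both a \dba\ and a \dca\ accept it. For regular languages this is equivalent to being both $G_\delta$ and $F_\sigma$~\cite{Landweber69}. So both notions are invariant under homeomorphisms.

\paragraph*{Earlier work on informative languages}
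Staiger~\cite{Staiger83} proved that every weak language is in \class{IM}. That informative languages occur throughout the Wagner hierarchy was proved in~\cite{AF18}, which points to a similar statement, credited to Gutleben and given without proof, in~\cite{MS97}. Selivanov~\cite{Selivanov08,Selivanov23} showed that counter-free acceptors also reach every position of the hierarchy. These results relate a language to its representative by continuous reductions in both directions, which need be neither injective nor surjective.

Later work on informative languages has been mainly algorithmic. They can be identified in the limit with polynomial time and data~\cite{AFS20,BL21}, and their minimization has been studied in the presence of don't care words~\cite{LS22}. The construction closest to ours is that of Bohn and L\"oding~\cite{BL21}. To show that query learning is no easier for informative automata than for arbitrary ones, they make an automaton informative by adding fresh letters that distinguish its states. The original language is then the restriction of the new one to a subalphabet. A bijective change of coordinates leaves no fresh letters and no spare words, so here the states have to be distinguished using only runs that the automaton already has.

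\paragraph*{Merging equivalent states}
Equivalent states are an obstacle only when they lie in the same mixed component. The reason, familiar from minimization~\cite{Loding01,Schewe10}, is that one may always pass to the last component in which a given language occurs. Call a component $D$ \emph{essential} if no state of $D$ is equivalent to a state outside $D$ that is reachable from $D$.

\begin{proposition}\label{prop:merge}
Let $\B$ be an acceptor for $K$ of any of the five types. Suppose that in every essential mixed component equivalent states are equal, or that $\B$ is a \dpa\ and in every such component equivalent states have equal colors. Then $K$ is accepted by $\R_K$ with a condition of the same type. In the parity case only colors of $\B$ are needed.
\end{proposition}

\begin{proof}
Discard the unreachable states, and let $\rho$ send the state reached on $u$ to $[u]$. This is a well-defined map onto $\R_K$ that commutes with the transitions, and $\rho(s)=\rho(t)$ iff $s\equiv t$. It maps each component into a component.

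Let $S$ be a component of $\R_K$. Among the components mapped into $S$, choose one, $D$, from which no other is reachable. If $s\in D$ and $\rho(s\cdot u)\in S$, then $s\cdot u\in D$. It follows that $D$ is essential and that $\rho(D)=S$.

Suppose the run of $\R_K$ on $uw$ stays in $S$ after reading $u$, and take $s\in D$ with $\rho(s)=[u]$. The run of $\B$ from $s$ on $w$ stays in $D$, is mapped by $\rho$ to the run of $\R_K$ from $[u]$, and is accepting iff $uw\in K$. If $D$ is mixed, the hypothesis lets us transfer the acceptance condition from $D$ to $S$ along $\rho$. If $D$ is not mixed, all these runs have the same verdict. We obtain that verdict by giving all of $S$ the least color of $D$, or, for a \dma\ or \dta, by permitting all sets within $S$ or none. Doing this for every $S$ gives the required condition.
\end{proof}

\section{Isometric copies with an informative right congruence}\label{sec:iso}

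An isometry allows us to duplicate states and to permute the letters on the transitions leaving each duplicate, as in road coloring~\cite{AGW77}. We use this freedom to replace a mixed component by two \emph{layers}, arranged so that the language of a state reveals its layer. One transition of each state leads towards a cycle of its own layer. The other transitions may enter either layer, and so can display a small label. Two states need different labels only if their paths to the cycle merge in one step, so we must keep the number of such states small. The following form of state splitting (cf.~\cite{LM95}) does this at little cost.

\begin{proposition}\label{prop:split}
Let $k\geq2$, and let $f:V\to V$ be a map on a finite set with exactly one cycle. There are a set $V'\supseteq V$ of size at most $k|V|/(k-1)$, a map $\tau:V'\to V$ that is the identity on $V$, and a map $f':V'\to V'$, such that $\tau\circ f'=f\circ\tau$, the only cycle of $f'$ is the cycle of $f$, and every element has at most $k$ preimages under $f'$.
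\end{proposition}

\begin{proof}
Start with $V'=V$ and $f'=f$. As long as some $v\in V$ has more than $k$ preimages, choose $k$ of them that are off the cycle. This is possible because at most one is on it. Add a new element $v'$ with $\tau(v')=v$ and $f'(v')=f(v)$, and redirect the chosen elements to $v'$.

This step preserves $\tau\circ f'=f\circ\tau$ and the old cycle. A new cycle would contain $v'$, and applying $\tau$ would show that $v$ is on the old cycle. But then $f'(v')=f(v)$ is on the old cycle too, and never returns to $v'$. So no cycle is created.

A new element has exactly $k$ preimages when it is added, and later steps do not change them. After $j$ steps we therefore have $kj\leq|V|+j$. Hence the process stops after at most $|V|/(k-1)$ steps.
\end{proof}

\begin{theorem}\label{thm:iso}
Let $\A$ be an acceptor of any of the five types, with $n$ states, over an alphabet $\Sigma$ of $k$ letters. There is a finite-state isometry $h$ of $\Sigma^\omega$ such that $K=h^{-1}(\sema{\A})$ is accepted by $\R_K$ with a condition of the same type.

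If $\A$ is a \dba, \dca\ or \dpa, then no new colors are needed, and both $\R_K$ and the Mealy machine for $h$ have at most $2kn/(k-1)$ states. If $\A$ is a \dma\ or \dta, they have $O(kn^2)$ states.
\end{theorem}

\begin{proof}
We construct an automaton $\B$, a map $\pi$ from its states to those of $\A$ that preserves the initial state, and permutations $\theta_s$ of $\Sigma$, such that
\begin{equation}\label{eq:cover}
\pi(s\cdot x)=\pi(s)\cdot\theta_s(x)\qquad\text{for all states $s$ and letters $x$.}
\end{equation}
We say that $s$ lies \emph{over} $\pi(s)$. With these permutations $\B$ is an invertible Mealy machine, and we let $h$ be its isometry. The projection $(s,x)\mapsto(\pi(s),\theta_s(x))$ takes the run of $\B$ on $w$ to the run of $\A$ on $h(w)$. Give $s$ the color of $\pi(s)$, or, for a \dma\ or \dta, permit a set iff its projection is permitted. Then $\sema{\B}=K$. We have to arrange that Proposition~\ref{prop:merge} applies to $\B$.

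\medskip\noindent\emph{The layers.}
Let $C$ be a mixed component of $\A$. If $C$ has no exit, choose in it a rejecting loop $\gamma_0$ and an accepting loop $\gamma_1$. If $C$ has an exit, say at the state $p$, let $\gamma_0=\gamma_1$ be a cycle through $p$. For a \dpa\ we take both loops to be cycles. For the other types we take them of length at most $k|C|^2$, which suffices to traverse any strongly connected set of transitions in $C$. Each $\gamma_i$ visits a state with at least two internal transitions, for otherwise $C$ would be a single cycle and would not be mixed.

For $i\in\{0,1\}$, let $V_i$ have one element for each position of $\gamma_i$ and one for each state of $C$ not on $\gamma_i$, and let $\pi$ give the underlying state. Each element $s$ receives a \emph{main transition} out of $\pi(s)$ and a successor $f(s)\in V_i$ over the target of that transition. For a position of $\gamma_i$ these are the next transition and the next position. For any other element, take the first transition of a shortest path to $\gamma_i$ and any element over its target. The map $f$ has exactly one cycle on $V_i$.

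Apply Proposition~\ref{prop:split}, and let each new element inherit $\pi$ and its main transition through $\tau$. Call the result \emph{layer $i$}, and continue to write $f$ for its map. The two layers are taken to be disjoint. Each has an element over every state of $C$.

\medskip\noindent\emph{The signatures.}
Let $s$ be in layer $i$, and let $\deg(s)\in[1..k]$ be the number of internal transitions out of $\pi(s)$. A \emph{signature} for $s$ is a map $\sigma:\Sigma\to\{0,1,\bot\}$ in which exactly $\deg(s)$ letters have a value other than $\bot$, and the first of these letters has value $i$. The number of signatures for $s$ is
\[
\binom{k}{\deg(s)}\,2^{\deg(s)-1}\;\geq\;k .
\]
We choose a signature $\sigma_s$ for every $s$ so that the following hold.
\begin{enumerate}
\item[(S1)] On the cycle of each layer, some signature occurs exactly once.
\item[(S2)] If $C$ has an exit, then $\sigma_s(a)=\bot$ for some $s$ on the cycle of layer $1$, and for no $s$ on the cycle of layer $0$.
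\item[(S3)] If $s\neq t$ and $f(s)=f(t)$, then $\sigma_s\neq\sigma_t$.
\end{enumerate}
For each $s$ on the cycle of layer $i$, begin by giving the value $i$ to the first $\deg(s)$ letters and $\bot$ to the rest. Then alter one element of each cycle. If $C$ has an exit and $i=1$, take the element $s$ over $p$, which has $\deg(s)<k$, and use the last $\deg(s)$ letters instead of the first. In all other cases take an element with $\deg(s)\geq2$ and change the value of $b$ to $1-i$. This gives (S1) and (S2). Each set $f^{-1}(r)$ has at most $k$ elements, of which at most one is on a cycle. So the remaining signatures can be chosen one at a time to satisfy (S3).

\medskip\noindent\emph{The automaton.}
For $s$ in a layer, let $x_s$ be the first letter with $\sigma_s(x_s)\neq\bot$. Choose $\theta_s$ so that it maps the letters with value other than $\bot$ onto the letters of the internal transitions of $\pi(s)$, and maps $x_s$ to the letter of the main transition. Put $s\cdot x_s=f(s)$. For every other $x$ with $\sigma_s(x)\neq\bot$, let $s\cdot x$ be any element of layer $\sigma_s(x)$ over $\pi(s)\cdot\theta_s(x)$.

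These transitions form a graph on the union of the two layers. Keep only one strongly connected component $D_C$ of this graph that no edge leaves. Since $C$ is strongly connected and every walk in $C$ lifts, $\pi(D_C)=C$. For a component $C$ that is not mixed, let $D_C$ be $C$ itself with its internal transitions, and let $\pi$ and all $\theta_s$ be identities.

The states of $\B$ are those of all the sets $D_C$. Its initial state is any state over the initial state of $\A$. The transitions not yet defined correspond to exits of $\A$, and we send each to any state that satisfies~\eqref{eq:cover}. The components of $\B$ are then exactly the sets $D_C$, and $D_C$ can be mixed only if $C$ is.

\medskip\noindent\emph{Distinguishing the states.}
Let $C$ be mixed, let $D_C$ be essential, and let $s\equiv t$ be states of $D_C$. For every letter $x$ we have $s\cdot x\equiv t\cdot x$, so by essentiality both of these states lie in $D_C$ or neither does. Thus $\sigma_s$ and $\sigma_t$ take the value $\bot$ on the same letters. In particular $x_s=x_t$, and so $f(s)\equiv f(t)$. By induction, $f^j(s)$ and $f^j(t)$ are equivalent states of $D_C$ for all $j$.

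Next, $s$ and $t$ are in the same layer. If $C$ has no exit, the run on $a^\omega$ from a state of layer $i$ follows $f$, and its projection eventually repeats $\gamma_i$. So it is accepting iff $i=1$. If $C$ has an exit, then by (S2) the state $s$ is in layer $1$ iff $\sigma_{f^j(s)}(a)=\bot$ for infinitely many $j$. By the previous paragraph this holds for $s$ iff it holds for $t$.

The same conclusion applies to the equivalent states $s\cdot x$ and $t\cdot x$ whenever they are in $D_C$. Their layers are $\sigma_s(x)$ and $\sigma_t(x)$. Hence equivalent states of $D_C$ have equal signatures.

Now choose $j$ so that $f^j(s)$ and $f^j(t)$ are both on the cycle of their layer, and $f^j(s)$ carries a signature that occurs there only once, as provided by (S1). Then $f^j(s)=f^j(t)$. If $j>0$, the states $f^{j-1}(s)$ and $f^{j-1}(t)$ have the same signature and the same image under $f$, so they are equal by (S3). Continuing downwards gives $s=t$. Thus Proposition~\ref{prop:merge} applies.

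\medskip\noindent\emph{The size.}
For a \dpa\ we have $|V_i|=|C|$, so $|D_C|\leq2k|C|/(k-1)$. For the other types $|V_i|\leq k|C|^2+|C|$. Summing over the components bounds the size of $\B$, and $\R_K$ is no larger.
\end{proof}

For a \dpa\ the construction takes polynomial time, since equivalence of states can be tested in polynomial time~\cite{AF20}. The following consequence applies, for example, to the Wagner position, the uniform measure and the Hausdorff dimension taken together.

\begin{corollary}
Every isometry-invariant property that holds for some regular $\omega$-language holds for some language in \class{IP}.
\end{corollary}

Is the doubling of the states needed, or would a better choice of permutations do without it? It is needed, over every alphabet. For $\ell\geq1$ let
\[
L_\ell=\{w\in\Sigma^\omega \mid w[i]=a\text{ for infinitely many multiples $i$ of $\ell$}\}.
\]
A \dba\ with $n=\ell+1$ states accepts $L_\ell$. It counts letters modulo $\ell$, and has an accepting duplicate of state $0$ that is entered when the count returns to $0$ on the letter $a$.

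\begin{proposition}\label{prop:lower}
Let $h$ be any isometry of $\Sigma^\omega$ and let $K=h^{-1}(L_\ell)$. If $u\sim_K v$, then $|u|$ and $|v|$ are congruent modulo $\ell$. If $K\in\class{IM}$, then $\sim_K$ has at least $2\ell=2n-2$ classes.
\end{proposition}

\begin{proof}
Suppose $|u|$ and $|v|$ are not congruent, and build a word $w$ letter by letter. If $\ell$ divides $|u|+i$, choose $w[i]$ so that letter $|u|+i$ of $h(uw)$ is $a$. If $\ell$ divides $|v|+i$, choose $w[i]$ so that letter $|v|+i$ of $h(vw)$ is $b$. The two cases never coincide, and we obtain $uw\in K$ and $vw\notin K$.

So each class has a well-defined \emph{phase} modulo $\ell$. If there are fewer than $2\ell$ classes, some phase has only one. Any two words $u,v$ of the preceding phase then satisfy $ux\sim_K vx$ for all letters $x$, and hence $u\sim_K v$. Repeating this argument shows that every phase has only one class. But then every run of $\R_K$ visits all states infinitely often, and a Muller condition on $\R_K$ accepts all words or none. As $K$ is neither empty nor $\Sigma^\omega$, it is not in \class{IM}.
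\end{proof}

\section{Copies that are respective of the right congruence}\label{sec:homeo}

The witnesses of~\cite{AF18} are also respective of their right congruence. Can this be added to Theorem~\ref{thm:iso}? The language $L_2$ shows that it cannot.

\begin{proposition}\label{prop:notresp}
No isometric copy of $L_2$ is respective of its right congruence.
\end{proposition}

\begin{proof}
Let $K=h^{-1}(L_2)$, where the Mealy machine for $h$ has states $s_1,\ldots,s_r$. Let $u_i$ be the two-letter word on which the machine outputs $aa$ from the state $s_i\cdot u_1\cdots u_{i-1}$, and let $u=u_1\cdots u_r\,a$. From every state, the output on $u$ contains $aa$. Hence $u^\omega\in K$. Since $|u|$ is odd, Proposition~\ref{prop:lower} gives $u^n\not\sim_K u^{n+1}$ for all $n$.
\end{proof}

The obstacle is that isometries preserve lengths. A homeomorphism can instead replace the words of one prefix code by those of another, and so can contract a whole cycle to a single letter.

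We work over $\{a,b\}$. A \emph{code} is a finite set of nonempty words that contains exactly one prefix of each $\omega$-word. For a word $v$, let $\off(v)$ be the set of the $|v|$ words obtained from a nonempty prefix of $v$ by changing its last letter. Replacing a word $y$ of a code by $yv$ and the words of $y\,\off(v)$ gives a code again. The \emph{targets} of a set $Y$ at a state $q$ are the multiset of the states $q\cdot y$ for $y\in Y$.

A component $C$ is \emph{branching} if it has more than $|C|$ internal transitions. Any other component either is a single state without a loop or consists of a single cycle, and so is not mixed. In a branching component, every cycle can be completed to a code in such a way that the remaining targets do not depend on the cycle. This is an explicit form of a fact known from the theory of graph monoids, namely that a single multiset is absorbed by all states of such a component (cf.~\cite{AMP07,Cuntz81}).

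\begin{proposition}\label{prop:common}
Let $C$ be a branching component of an automaton over $\{a,b\}$, and let $m\in C$. There is a multiset $E$ of fewer than $2|C|$ states, containing $m$, with the following property. Whenever $u$ labels a cycle starting at $q\in C$, there is a code $Y$ with $u\in Y$ such that the targets of $Y\setminus\{u\}$ at $q$ are $E$.
\end{proposition}

\begin{proof}
Take the targets of the $2|C|$ transitions out of states of $C$, and remove one occurrence of each state of $C$. The remaining multiset $E_0$ has size $|C|$. As $C$ is branching, $E_0$ contains some $e\in C$. Fix a shortest word $v$ with $e\cdot v=m$. Let $E$ be $E_0$ with one occurrence of $e$ replaced by the targets of $\{v\}\cup\off(v)$ at $e$.

Given the cycle, delete its last transition and extend the remaining path to a spanning tree of $C$ directed away from $q$. Let $u_p$ label the tree path from $q$ to $p$. The words $u_px$, where $p\in C$ and $(p,x)$ is not in the tree, form a code that contains $u$. The tree transitions, together with the deleted one, enter each state of $C$ exactly once. Hence the words of this code other than $u$ have targets $E_0$. Take one of them, $y$, with $q\cdot y=e$, and replace it by $yv$ and $y\,\off(v)$.
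\end{proof}

\begin{theorem}\label{thm:homeo}
Let $\A$ be a \dpa\ with $n$ states and $d$ colors over an alphabet $\Sigma$ of $k$ letters. There is a finite-state homeomorphism $h:\{a,b\}^\omega\to\Sigma^\omega$ such that $K=h^{-1}(\sema{\A})$ is non-counting and definable in LTL, and is accepted by $\R_K$ with a parity condition that uses only colors of $\A$. The automaton $\R_K$ has $O(k^3n^3d^2)$ states.

In particular $K\in\class{RP}$. If $\A$ is a \dba\ then $K\in\class{RB}$, and if $\A$ is a \dca\ then $K\in\class{RC}$.
\end{theorem}

\begin{proof}
Encode the letters of $\Sigma$ by the code $\{b,ab,\ldots,a^{k-2}b,a^{k-1}\}$. Decoding is a finite-state homeomorphism. The encoded language has a \dpa\ with $(k-1)n$ states, in which the added states carry the greatest color. So we may assume that $\Sigma=\{a,b\}$ and prove the bound $O(n^3d^2)$.

\medskip\noindent\emph{The plan.}
We build a \dpa\ $\B$ with one set of states \emph{over} each component of $\A$. Some states $s$ of $\B$ are \emph{nodes}, and are assigned a state $\pi(s)$ of that component. Each state $q$ of $\A$ has an entry node $\entry q$ with $\pi(\entry q)=q$, and $\B$ starts at the entry node of the initial state. Every loop of $\B$ will contain a node. Consequently, for each node $s$, the nonempty words that lead from $s$ to a node without meeting a node on the way form a code $X_s$. We shall give a bijection $\varphi_s$ from $X_s$ onto a code such that
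\begin{equation}\label{eq:node}
\pi(s\cdot x)=\pi(s)\cdot\varphi_s(x)\qquad\text{for all }x\in X_s .
\end{equation}
The nodes $s=s_0,s_1,\ldots$ on the run from $s$ on a word $w$ cut $w$ into factors $x_j\in X_{s_j}$. Put $h_s(w)=\varphi_{s_0}(x_0)\varphi_{s_1}(x_1)\cdots$. The inverse of $h_s$ is computed in the same way from the maps $\varphi_{s_j}^{-1}$, so $h_s$ is a finite-state homeomorphism. We take $h=h_s$ for the initial node $s$.

Write $T_j=\{a^ib\mid 0\leq i<j\}\cup\{a^j\}$, a set of $j+1$ words.

\medskip\noindent\emph{Components that are not branching.}
If $C=\{q\}$ has no loop, the only state over $C$ is $\entry q$. It has color $\kappa(q)$ and transitions $\entry q\cdot x=\entry{q\cdot x}$, and $\varphi_{\entry q}$ is the identity.

If $C$ is a single cycle, treat each $q\in C$ as follows. Let $u$ label the cycle from $q$. Let $\varphi_{\entry q}$ map $a$ to $u$, and map $bT_{|C|-1}$ bijectively to $\off(u)$. All words of $\off(u)$ lead out of $C$. Give $\entry q$ a self-loop on $a$, and add a tree of new states through which each $x\in bT_{|C|-1}$ leads to $\entry{q\cdot\varphi_{\entry q}(x)}$. All these states get the least color of $C$.

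\medskip\noindent\emph{The codes for a branching component.}
Let $C$ be branching, with least color $\mu$ and greatest color $\eta$. Choose $m\in C$ of color $\mu$ and a cycle at $m$, labeled $u_m$. If $C$ is mixed, choose also a cycle whose color $\nu$ has the opposite parity to $\mu$, starting at a state $z$ and labeled $u_z$. Otherwise let $z=m$, $u_z=u_m$ and $\nu=\mu$.

Let $E=\{e_0,\ldots,e_M\}$, with $e_M=m$, be the multiset of Proposition~\ref{prop:common}. Let $W_m$ and $W_z$ be the sets of words that complete $u_m$ and $u_z$ to the codes given there. They have targets $E$ at $m$ and at $z$, respectively. Let $v_q$ label a shortest path from $q\in C$ to $m$, and let $v'$ label a shortest path from $m$ to $z$. For every $r\geq0$ the following set is a code:
\[
Y_{q,r}=\off(v_q)\;\cup\;\bigcup_{j=0}^{r+1}v_qu_m^jW_m\;\cup\;v_qu_m^{r+2}\off(v')\;\cup\;\{v_qu_m^{r+2}v'\}.
\]
Call the words of $\off(v_q)$, $v_qW_m$ and $v_qu_m^{r+2}\off(v')$ \emph{private}. Their number $p_q$ is less than $4|C|$ and does not depend on $r$, and at least one of them leads from $q$ to $m$. The other words are the last one, which leads to $z$, and the $r+1$ \emph{groups} $v_qu_m^jW_m$ with $j\geq1$, each of which has targets $E$. Read from $q$, every word that is not private visits $m$.

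\medskip\noindent\emph{The states over a branching component.}
A \emph{hub} is a pair $t=(q,c)$ of a state of $C$ and a color occurring in $C$. Choose $N$ and a partition of $[M..N-2]$ into sets $I_t$, one for each hub, with $|I_{(q,c)}|=p_q$. For $t=(q,c)$, let $r_t$ be the size of $[M..N-2]\setminus I_t$, and enumerate the private words of $Y_{q,r_t}$ as $y_i$ for $i\in I_t$. Let $c_i$ be the color of the walk from $q$ on $y_i$.

The states over $C$ are $(t,i)$ for hubs $t$ and $i\in[0..N-1]$, together with $g_0,\ldots,g_M$ and $\zeta$. The nodes are the states $((q,c),0)$, $g_M$ and $\zeta$, which $\pi$ maps to $q$, $m$ and $z$, respectively. Write $[q,c]$ for the node $((q,c),0)$ if $q\in C$, and for the entry node $\entry q$ if $q\notin C$. For $q\in C$ put $\entry q=[q,\kappa(q)]$.

On the letter $a$, the state $(t,i)$ moves to $(t,i+1)$ for $i<N-1$, the states $(t,N-1)$ and $\zeta$ move to $\zeta$, and $g_i$ moves to $g_{\min(i+1,M)}$. On the letter $b$, with $t=(q,c)$,
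\[
(t,i)\cdot b=
\begin{cases}
[e_i,\mu] & \text{if } i<M,\\
[q\cdot y_i,\,c_i] & \text{if } i\in I_t,\\
[m,\mu] & \text{if } i=N-1,\\
g_0 & \text{otherwise,}
\end{cases}
\qquad
g_i\cdot b=
\begin{cases}
[e_i,\mu] & \text{if } i<M,\\
g_0 & \text{if } i=M,
\end{cases}
\qquad
\zeta\cdot b=g_0 .
\]
The state $(t,0)$ has color $c$, and $(t,i)$ has color $\eta$ for $i>0$. Every $g_i$ has color $\mu$, and $\zeta$ has color $\nu$. Every loop through these states contains a node. There are at most $d|C|$ hubs and $N=O(d|C|^2)$, so there are $O(d^2|C|^3)$ states over $C$.

The words of $T_M$ lead from $g_0$ to nodes whose images under $\pi$ form $E$. Both $X_{g_M}$ and $X_\zeta$ equal $\{a\}\cup bT_M$. We satisfy~\eqref{eq:node} by mapping $a$ to $u_m$ and $bT_M$ to $W_m$ in the first case, and $a$ to $u_z$ and $bT_M$ to $W_z$ in the second, matching words with equal targets. For a hub $t=(q,c)$ we map $X_{(t,0)}$ onto $Y_{q,r_t}$ as follows, again matching equal targets.
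\begin{itemize}
\item The word $a^ib$ with $i\in I_t$ goes to the private word $y_i$.
\item The words $a^ib$ with $i<M$ or $i=N-1$ go to one group.
\item For each of the other $r_t$ values of $i<N$, the words of $a^ibT_M$ go to a further group.
\item The word $a^N$ goes to the last word of $Y_{q,r_t}$.
\end{itemize}
This completes the definition of $\B$ and $h$. A transition of $\B$ either stays over one component of $\A$ or passes to a later one, so each loop of $\B$ lies over a single component.

\medskip\noindent\emph{The language of $\B$.}
Let $s$ be a node. We claim that the run of $\B$ from $s$ on $w$ and the run of $\A$ from $\pi(s)$ on $h_s(w)$ have the same least recurring color. By~\eqref{eq:node}, there is a component $C$ such that the first run eventually stays over $C$ and the second in $C$. If $C$ is a single cycle, both colors are the least color of $C$. If $C$ is branching, there are three cases.

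Suppose first that the run of $\B$ eventually stays at $\zeta$. Then the run of $\A$ eventually repeats the cycle $u_z$, and both colors are $\nu$.

Suppose next that it visits some $g_i$ infinitely often, so that its color is $\mu$. It suffices to show that the run of $\A$ visits $m$ infinitely often. This is clear if $g_M$ recurs. Otherwise $g_0$ is entered infinitely often, from a state $(t,i)$ or from $\zeta$. Then infinitely many factors start at a node $(t,0)$ and either pass through $g_0$ or end at $\zeta$. Their images are not private, and so visit $m$.

In the remaining case $\zeta$ is visited only finitely often, since it can be left only for $g_0$. So eventually each factor leads from a node $(t,0)$, through states of color $\eta$, to a node $[q',c']$ with $q'\in C$. Here $c'$ is the color of the corresponding walk of $\A$. For a private word this is the definition of $c_i$, and any other word visits $m$ and has $c'=\mu$. The claim follows.

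Thus $\sema{\B}=K$. The claim also shows that a mixed component of $\B$ can lie only over a mixed component of $\A$.

\medskip\noindent\emph{Equivalent states have equal colors.}
Let $C$ be mixed. Call a state of $\B$ \emph{marked} if its verdict on $a^\omega$ is the one given by the color $\nu$, and let $J(s)=\{j\mid s\cdot a^jb\text{ is marked}\}$. Whether $s$ is marked, and the set $J(s)$, depend only on $\sema{\B_s}$.

The unmarked states over $C$ are the $g_i$, and they all have the same color. Among the marked ones, $J(\zeta)$ is empty, whereas the greatest element of $J((t,i))$ is $N-1-i$. So two distinct equivalent marked states must have the form $(t,i)$ and $(t',i)$ with $t\neq t'$. If $i>0$, both have color $\eta$. If $i=0$, take $j\in I_t$ whose private word leads to $m$. Then $j\in J((t,0))$, while $(t',0)\cdot a^jb=g_0$ is unmarked, so the two states are not equivalent. By Proposition~\ref{prop:merge}, $K$ is accepted by $\R_K$ with colors of $\A$.

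\medskip\noindent\emph{The automaton $\B$ is counter-free.}
Let $s$ be periodic for a nonempty word $u$. The resulting loop lies over one component $C$. If $u\in a^+$, then $s\cdot u=s$, because the only cycles of $\B$ on the letter $a$ are self-loops. Otherwise $C$ is branching, and we write $u=u'ba^i$. The state $s'=s\cdot u'b$ is periodic for $v=a^iu'b$. It suffices to show that $s'\cdot v=s'$. Indeed, $s\cdot u=s'\cdot a^i$ is then fixed by $u$, and periodicity gives $s=s\cdot u$.

The word $v$ is a product of \emph{blocks} of the form $a^jb$. Let $H$ consist of $g_0$ and the states $(t,0)$ over $C$. The run from $s'$ on $v^\omega$ starts in $H$ and is in $H$ after each block. By the transition table, a block with $j<M$ or $j\geq N$ is constant on $H$. A block with $M\leq j<N$ fixes $g_0$, and takes at most one value other than $g_0$ on $H$. For $j\leq N-2$ this holds because $j$ belongs to only one set $I_t$.

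If $v$ contains a constant block, then $s'\cdot v=s'\cdot v^2$, and periodicity gives $s'=s'\cdot v$. Otherwise $v$ fixes $g_0$. If the periodic orbit of $s'$ under $v$ contains $g_0$, it is therefore $\{g_0\}$. If it does not, all its elements equal the one other value of the last block of $v$. In both cases $s'\cdot v=s'$.

Hence $K$ is non-counting and definable in LTL.
\end{proof}

The following corollary refines the result of Angluin and Fisman and that of Selivanov at once, with homeomorphism in place of mutual reducibility.

\begin{corollary}
Every homeomorphism-invariant property that holds for some regular $\omega$-language holds for some LTL-definable language in \class{RP} over $\{a,b\}$. In particular, such languages occupy every position of the Wagner hierarchy.
\end{corollary}

\section{$\omega$-Languages all of whose copies are informative}\label{sec:weak}

Every regular $\omega$-language has an informative copy. Which ones also have a copy that is not informative? Staiger's theorem excludes the weak languages, and these turn out to be the only exceptions.

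\begin{theorem}\label{thm:weak}
A regular $\omega$-language is weak iff all its homeomorphic copies are in \class{IT}.
\end{theorem}

\begin{proof}
Homeomorphic copies of a weak language are weak, and so belong to $\class{IM}\subseteq\class{IT}$ by~\cite{Staiger83}.

Suppose $L$ is not weak. A \dpa\ for $L$ has a reachable mixed component, since otherwise its components could be colored uniformly to give both a \dba\ and a \dca\ for $L$. Let $\mu$ be the least color of this component. Choose in it a state $z$, reached on a word $x$, and two loops at $z$, labeled $u$ and $v$, such that $v$ has color $\mu$ and the color of $u$ has the opposite parity. Replacing $u$ and $v$ by powers, we may assume that they have the same length $\ell$. They are distinct, and exactly one of $xu^\omega$ and $x(uv)^\omega$ is in $L$.

Define $h$ to be the identity on words that do not start with $x$. Write any other word as $xw_1w_2\cdots$ with $|w_i|=\ell$. For each $i\geq2$ such that $w_1,\ldots,w_i\in\{u,v\}$, let $h$ replace $w_i$ by $u$ if $w_i\neq w_{i-1}$, and by $v$ if $w_i=w_{i-1}$. Everything else is copied. The input can be recovered from the output one factor at a time with finite memory, so $h$ is a finite-state homeomorphism. Let $K=h^{-1}(L)$.

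For $y\in\{u,v\}$ and any $\omega$-word $w$, the words $h(xw)$ and $h(xyw)$ consist of prefixes in $x\{u,v\}^*$ followed by a common suffix. Both prefixes lead to $z$. Hence $x\sim_K xu\sim_K xv$. The runs of $\R_K$ on $x(uv)^\omega$ and on $x(uuvv)^\omega$ therefore take the same transitions infinitely often. But $h$ maps these two words to $xu^\omega$ and $x(uv)^\omega$, so exactly one of them is in $K$. Thus $K\notin\class{IT}$.
\end{proof}

Here too, isometries would not be enough. Let $L\subseteq\{a,b\}^\omega$ consist of the words with infinitely many $b$'s and no factor $bb$. It is not weak, since in its natural \dba\ an accepting loop contains a rejecting one. Let $K=h^{-1}(L)$ be an isometric copy. The image of a finite word $u$ avoids $bb$ and ends in $b$ iff $u$ has a continuation in $K$ while one of $ua$ and $ub$ has none. This is a property of the class $[u]$, and taking it as a B\"uchi condition shows that $K\in\class{IB}$.

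\section{Discussion}\label{sec:discussion}

Informative languages occur in every isometry class of regular $\omega$-languages, and informative non-counting languages occur in every homeomorphism class. A language that is not weak has one homeomorphic copy in \class{RP} and another outside \class{IT}. Beyond the weak languages, then, having an informative right congruence depends on how behaviors are encoded as words. This does not by itself give a learning algorithm, because our encodings are computed from an acceptor for the language.

Some quantitative questions remain. For parity acceptors, the worst-case size of a smallest informative isometric copy lies between $2n-2$ and $2kn/(k-1)$, which leaves a factor of about two for the binary alphabet. We have not determined whether a linear bound holds for Muller and transition-table acceptors, and we do not claim that the bound of Theorem~\ref{thm:homeo} is tight. It would also be interesting to characterize the languages that have a respective isometric copy.

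\end{document}
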